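# Estimation of the Partially Linear Regression Model from the Ordering of the Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial consistency estimator of $\beta$ in the model $Y=X^\top\beta+g(Z)+\varepsilon$ sorts the sample by $Z$ and gives each block of $I$ consecutive observations its own intercept. We ask how accurate an estimator can be if, like this one, it sees $Z$ only through the ordering. Let $E(X\mid Z)$ and $g$ have finite $1/s_1$-variation and $1/s_2$-variation, with $\gamma=s_1+s_2<1/2$. No block size gives a rate better than $n^{-\gamma}$, and it may seem that nothing can be more local than a block of two. We show that the minimax rate is nevertheless $(n\log n)^{-\gamma}$. It is attained by a signed combination of block statistics with Laguerre weights. When the distribution of $Z$ is unrestricted, no estimator improves on this rate, even one that uses the values of $Z$. The bounds are uniform in the size of the nuisance functions, so they also give the order of the unavoidable efficiency loss at the root-$n$ boundary $\gamma=1/2$. The corresponding limits for tests and confidence intervals are derived.

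## 1 Introduction

A regression analysis often concerns the effect of a few covariates, while another covariate has to be controlled for in an unspecified way. The partially linear model
$$
Y_i=X_i^\top\beta+g(Z_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}
$$
has been the standard tool for this purpose since Engle et al. (1986). Here $X_i\in\mathbb R^d$ and $Z_i$ is real. Robinson (1988) estimates $\beta$ after smoothing $X$ and $Y$ on $Z$. Yatchew (1997) avoids smoothing by sorting the data and taking differences.

Cui, Lu and Peng (2014) sort the data by $Z$, cut the list into blocks of $I$ observations, and replace $g$ by one incidental parameter per block. These parameters cannot be estimated consistently. Under smoothness conditions, however, the estimator of $\beta$ is root-$n$ consistent, with variance inflated by the factor $I/(I-1)$. Their estimator is unchanged by increasing transformations of $Z$, which lets them take $Z$ to be uniform. Small blocks reduce the bias and increase the variance, and the trade-off stops at $I=2$.

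The trade-off matters most when $g$ and $m(z)=E(X\mid Z=z)$ are rough. Write $\gamma$ for the sum of their smoothness indices. Two rates are known for $\gamma<1/2$, chiefly through the companion problem of estimating the error variance. On an equally spaced design the optimal rate is $n^{-\gamma}$, and first differences attain it (Wang et al., 2008). On a regular random design, unusually close pairs of design points give the faster rate $n^{-2\gamma/(2\gamma+1)}$ (Robins et al., 2008). Shen et al. (2020) and Aronow and Lopatto (2026) prove matching lower bounds for the variance, and the latter authors and Dobriban et al. (2026) treat higher smoothness. These faster rates use distances between design points. An estimator that only sorts cannot tell which neighbours are close, so one expects it to face the rate of the equally spaced design.

In this paper we determine what the ordering alone allows, and the answer is neither of the known rates. The unobserved distance between observations $k$ places apart has a known distribution on the quantile scale. A signed mixture of these distributions can be a probability density concentrated far below the typical distance between neighbours. This gives the rate $(n\log n)^{-\gamma}$. Our main result is that the rate is optimal, both among order-based estimators under a uniform design and among all estimators when the design distribution is arbitrary.

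Several ingredients have precedents. Shapiro and Silverman (1960) showed that Poisson samples of a stationary process identify its spectrum, and Masry (1980) estimated the spectrum by orthogonal series when the sampling times are not recorded. Our upper bound rests on the same fact about random spacings. Signed extrapolation that enlarges a sample by a factor $\log n$ is known from species estimation (Good and Toulmin, 1956; Orlitsky, Suresh and Wu, 2016). Lower bounds by moment matching and duality go back to Lepski, Nemirovski and Spokoiny (1999); see also Wu and Yang (2016). The use of Ramsey's theorem to reduce to order-invariant procedures follows Moran, Snir and Manber (1985). The main new step is a moment matching lemma for *functions observed at ordered but unknown locations*.

Section 2 introduces the estimator and states the risk bounds. Section 3 treats inference, Section 4 gives a numerical illustration, and Section 5 discusses the results. The conditions and all proofs are in the Appendix.

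## 2 Estimating the partially linear model from the ordering

### 2.1 Review of the block estimator

Let $(X_{[i]},Y_{[i]})$, $i=1,\dots,n$, be the observations listed in increasing order of $Z$. A procedure is *order-based* if it depends on the data only through this list. We measure smoothness in a way that also depends only on order. For $0<s\le1$, put
$$
[f]_s=\sup_{z_0<z_1<\dots<z_l}\Big(\sum_{i=1}^l\|f(z_i)-f(z_{i-1})\|^{1/s}\Big)^{s}.
$$
This is the usual $1/s$-variation. An $s$-Hölder function on $[0,1]$ with constant $V$ has $[f]_s\le V$, and jumps are allowed.

Let $\mathcal P$ be the class of distributions satisfying conditions (a)–(d) in the Appendix. The main requirements are $[m]_{s_1}\le V_1$ and $[g]_{s_2}\le V_2$. Let $\mathcal P_U$ be the subclass in which $Z$ is uniform on $[0,1]$. The radii $V_1,V_2$ may depend on $n$, and the constants below do not depend on them. Define
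$$
\gamma=s_1+s_2\le1,\qquad \lambda=V_1V_2\,n^{1/2-\gamma}.
$$

A sum of products about a block mean is $1/I$ times the sum over pairs in the block. Hence for $d=1$ the block estimator has the form
$$
\tilde\beta=\frac{\sum_{i<j}a_{ij}(X_{[i]}-X_{[j]})(Y_{[i]}-Y_{[j]})}{\sum_{i<j}a_{ij}(X_{[i]}-X_{[j]})^2},\qquad a_{ij}\ge0.\tag{2.1}
$$
This form also covers unequal blocks, overlapping blocks, and pooling over block sizes.

**Theorem 1.** *Let $d=1$. For all nonrandom weights $a_{ij}\ge0$, not all zero,*
$$
\sup_{\mathcal P_U}E|\tilde\beta-\beta|\ge c\,V_1V_2\,n^{-\gamma}=c\,\lambda\,n^{-1/2}.
$$

### 2.2 Extrapolating below blocks of two

Define the lag-$k$ statistic
$$
D_k(X,Y)=\frac1{2n}\sum_{i=1}^{n-k}(X_{[i+k]}-X_{[i]})(Y_{[i+k]}-Y_{[i]})^\top .
$$
Pooling the within-block pairs over the $I$ possible starting points of the blocks gives $B_I=\sum_k(I-k)_+D_k$. Since $D_k=B_{k+1}-2B_k+B_{k-1}$, every combination of lags is a signed combination of block statistics.

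For an integer $A\ge0$, take the Laguerre polynomial
$$
L(y)=L_A^{(2)}(y)=\sum_{i=0}^A\binom{A+2}{i+2}\frac{(-y)^i}{i!},\qquad L(y)^2=\sum_{j=0}^{2A}q_jy^j .
$$
Define weights by
$$
w_{j+1}\propto q_j\,n^j\Big/\binom{n-2}{j},\quad j=0,\dots,2A,\qquad \sum_kw_k=1,\tag{2.2}
$$
and set
$$
\hat S=\sum_kw_kD_k(X,X),\qquad \hat T=\sum_kw_kD_k(X,Y).
$$
Let $\hat\beta_A$ be the projection of $\hat S^{-1}\hat T$ onto the ball $\|\beta\|\le K$ of condition (b). Put $\hat\beta_A=0$ if $\hat S$ is singular. The choice $A=0$ gives first differences, and for $A\ge1$ the weights alternate in sign.

**Theorem 2.** *Under conditions (a)–(d), for $0\le A\le\log n$,*
$$
E\|\hat\beta_A-\beta\|\le C\Big[\frac{9^A}{\sqrt n}+\frac{V_1V_2}{\{n(A+1)\}^{\gamma}}\Big].\tag{2.3}
$$

The bias bound is the one that blocks of size about $1/(A+1)$ would have, if such blocks existed.

### 2.3 Optimality

Put
$$
\rho_n=\frac1{\sqrt n}\Big\{1+\frac{\lambda}{\log^{\gamma}(e+\lambda)}\Big\}.
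$$

**Theorem 3.** *Under conditions (a)–(d),*
$$
\inf_{\hat\beta}\ \sup_{\mathcal P}E\|\hat\beta-\beta\|\ \asymp\ \inf_{\hat\beta\ \text{order-based}}\ \sup_{\mathcal P_U}E\|\hat\beta-\beta\|\ \asymp\ \rho_n ,
$$
*where the first infimum is over all estimators. Both rates are attained by $\hat\beta_A$ with $A=\lfloor\frac12\log_9(1+\lambda)\rfloor$. The lower bounds hold already for homoscedastic Gaussian errors independent of $(X,Z)$, with known variance.*

**Corollary 1.** *For fixed $V_1,V_2$, both minimax risks are of order $(n\log n)^{-\gamma}$ if $\gamma<1/2$, and of order $n^{-1/2}$ if $\gamma\ge1/2$. For $\gamma=1/2$ they are of order*
$$
n^{-1/2}\Big\{1+\frac{V_1V_2}{\sqrt{\log(e+V_1V_2)}}\Big\},
$$
*uniformly in the radii.*

The difficulty for order-based estimators does not come from jumps.

**Corollary 2.** *The order-based minimax risk remains of order $\rho_n$ on the following subclass of $\mathcal P$. The functions $m$ and $g$ are Hölder on $[0,1]$, with exponents $s_1,s_2$ and constants $V_1,V_2$, and $Z$ is uniform on a finite union of subintervals of total length at least $3/4$.*

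*Remark 1.* By Theorems 1 and 3, every estimator of the form (2.1) misses the minimax risk by an unbounded factor as $\lambda\to\infty$. The exponential term in (2.3) is also unavoidable. If some family of estimators satisfied (2.3) with $e^{o(A)}$ in place of $9^A$, then taking $A$ to be a large multiple of $\log\lambda$ would contradict Theorem 3. Thus an effective block size $I\ge2$ costs the factor $I/(I-1)$, while an effective block size below one costs a factor exponential in its reciprocal.

*Remark 2.* Taking $Z$ to be uniform is harmless when analysing an order-based estimator, but it changes the minimax problem. If $Z$ is known to be uniform, one can use all pairs with $|Z_i-Z_j|\le h$, as in Robins et al. (2008). By (A.2) below the bias is $O(h^\gamma)$, and the usual U-statistic variance is $O\{n^{-1}+(n^2h)^{-1}\}$. This gives the rate $n^{-2\gamma/(2\gamma+1)}$ for $\gamma<1/2$. Theorem 3 shows that this polynomial gain disappears when the scale of $Z$ is unknown.

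*Remark 3.* For fixed radii, the choice $A=\lfloor\zeta\log_9n\rfloor$ with $0<\zeta<1/2$ is rate optimal simultaneously for all $\gamma<1/2-\zeta$. A categorical component of $Z$ can be handled by listing the categories one after another and computing the variations along that ordering.

## 3 Statistical inference for the parametric component

The same rate governs inference on a coordinate $\beta_1$.

**Theorem 4.** *Assume conditions (a)–(d). There is $\delta_n\ge c\rho_n$ for which the following hold.*

1. *For every test of $\beta_1=\delta_n$ against $\beta_1=-\delta_n$, the two worst-case error probabilities over $\mathcal P$ have sum at least $1/2$.*
2. *Every confidence interval for $\beta_1$ with coverage at least $1-\alpha$ over $\mathcal P$, where $\alpha<1/4$, has worst-case expected length at least $(1-4\alpha)\delta_n$.*

*For order-based procedures, both statements hold with $\mathcal P_U$ in place of $\mathcal P$. Conversely, the interval of half-length $C\rho_n/\alpha$ centred at the first coordinate of the estimator in Theorem 3 has coverage at least $1-\alpha$ over $\mathcal P$.*

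## 4 Numerical illustration

The table gives exact limits as $n\to\infty$ with $A$ fixed, in which case $w_{j+1}\propto q_j\,j!$.

The *mean lag* is $\sum_kkw_k$, which tends to $3/(2A+3)$. The bias bound in the proof of Theorem 2 is proportional to its $\gamma$th power. The *variance factor* is the asymptotic variance relative to the efficiency bound when $m=g=0$ and $X,\varepsilon$ are independent standard normal variables. In that case
$$
\hat T-\hat S\beta=\frac1n\sum_iX_i\varepsilon_i-\frac1{2n}\sum_kw_k\sum_i\big(X_{[i]}\varepsilon_{[i+k]}+X_{[i+k]}\varepsilon_{[i]}\big)+O_P(n^{-1}).
$$
The terms in these sums are uncorrelated, so the factor is $1+\frac12\sum_kw_k^2$.

| Estimator | Lag weights | Mean lag | Variance factor |
|---|---|---|---|
| Blocks, $I=5$ | $(4,3,2,1)/10$ | $2$ | $1.25$ |
| Blocks, $I=2$ | $1$ | $1$ | $2$ |
| $A=0$ | $1$ | $1$ | $1.5$ |
| $A=1$ | $(9,-6,2)/5$ | $3/5$ | $3.42$ |
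| $A=2$ | $(18,-24,22,-12,3)/7$ | $3/7$ | $16.7$ |
| $A=3$ | $(10,-20,30,-32,23,-10,2)/3$ | $1/3$ | $170.8$ |

For example, $A=1$ corresponds to the combination $(23B_2-10B_3+2B_4)/5$ of block statistics. The variance grows quickly, so extrapolation is worthwhile only when the bias is much larger than the standard error.

## 5 Discussion

The ordering of a random design carries more information about $\beta$ than any nonnegative weighting of pairs extracts, and the difference is a factor $\log n$ in the effective sample size. The lower bound explains where the gain stops. Correlation between the errors of $X$ and $Y$ looks like an infinitely fast joint oscillation of $m$ and $g$. From the ordering alone, it cannot be distinguished from suitably chosen oscillations on the scale $1/(n\log n)$.

Our results give orders of magnitude and not sharp constants. They do not cover $s_1=0$, where $m$ is only bounded. The designs used against arbitrary estimators in Theorem 3 have very irregular densities, as Remark 2 leads one to expect. The rate for classes of designs between the regular and the arbitrary is left open.

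## Appendix: assumptions and proofs

Fix $d\ge1$, $K\ge(d+2)^2$, $\tau>0$, and $s_1,s_2>0$ with $s_1+s_2\le1$. The conditions are as follows.

(a) The observations are i.i.d., and $Z$ has a continuous distribution function $F$.

(b) $E(\varepsilon\mid X,Z)=0$, and each of $E(\varepsilon^4\mid Z)$, $E(\|X\|^4\mid Z)$, $|g|$ and $\|\beta\|$ is at most $K$.

(c) $\Sigma=E\{\operatorname{Var}(X\mid Z)\}$ has all eigenvalues at least $1/K$.

(d) $[m]_{s_1}\le V_1$ and $[g]_{s_2}\le V_2$, where $0<V_j\le n^{s_j-\tau}$.

Taking $\tau<\min(s_1,s_2)$ covers all fixed radii. Throughout, $n\ge n_0$, and the positive constants $n_0,c,C$ depend only on $d,K,\tau,s_1,s_2$. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. It is convex, subadditive over products, and bounded by both the $L^1$ distance and the Kullback–Leibler divergence. Also, $\mathrm{TV}\le H$.

### Proof of Theorem 1

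Normalize so that $\sum a_{ij}=1$. Let $f$ take independent random signs on $n$ equal subintervals of $[0,1]$, so that $[f]_s\le2n^s$. Put $\eta_j=V_jn^{-s_j}/2$. Take $\beta=0$, $X=\eta_1f(Z)+e$ and $g=\eta_2f$, where $e,\varepsilon$ are independent standard normal variables.

Write $\Delta$ for the difference between positions $i$ and $j$, and let $Q=\sum a_{ij}(\Delta f)^2\in[0,4]$. Two distinct order statistics are more than $1/n$ apart with probability at least $(1-1/n)^n\ge1/4$. Hence $EQ\ge1/2$ and $P(Q\ge1/4)\ge1/16$.

The numerator of (2.1) is
$$
\eta_1\eta_2Q+\sum a_{ij}\,\Delta e\,\Delta g+\sum a_{ij}\,\Delta X\,\Delta\varepsilon .
$$
Given $f$ and the $Z_i$, the symmetry of $e$ and then of $\varepsilon$ shows that the last two terms are both nonnegative with probability at least $1/4$. The denominator has mean at most $3$, so it exceeds $384$ with probability at most $1/128$. Thus $\tilde\beta\ge\eta_1\eta_2/1536$ with probability at least $1/128$. Since this holds on average over $f$, it holds for some $f$. $\square$

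### Proof of Theorem 2

*The weights.* Let $b_j(t)=\binom{n-2}{j}t^j(1-t)^{n-2-j}$, which has integral $1/(n-1)$ over $[0,1]$. By (2.2),
$$
\kappa(t):=(n-1)\sum_kw_kb_{k-1}(t)\ \propto\ (1-t)^{n-2}L\Big(\frac{nt}{1-t}\Big)^2
$$
is a probability density. We claim that
$$
\sum_kk|w_k|\le C9^A,\qquad \int_0^1t\,\kappa(t)\,dt\le\frac{C}{n(A+1)}.\tag{A.1}
$$

The standard identity $L_A^{(a+1)}=\sum_{i\le A}L_i^{(a)}$ gives
$$
L=\sum_{i\le A}L_i^{(1)}=\sum_{i\le A}(A+1-i)L_i^{(0)}.
$$
By the orthogonality of Laguerre polynomials,
$$
\int_0^\infty e^{-y}L^2\,dy=\sum_{i=1}^{A+1}i^2\ge\frac{(A+1)^3}3,\qquad \int_0^\infty ye^{-y}L^2\,dy=\frac{(A+1)(A+2)}2 .
$$
Substituting $y=nt/(1-t)$ shows that the unnormalized weights in (2.2) have sum
$$
\frac{n-1}n\int_0^\infty(1+y/n)^{-n}L^2\,dy\ge\frac{(A+1)^3}6 .
$$
Since $n^j/\binom{n-2}j\le2\,j!$ for $j\le2\log n$, their absolute values have sum at most
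$$
2\sum_j|q_j|\,j!=2\sum_{i,i'}\binom{A+2}{i+2}\binom{A+2}{i'+2}\binom{i+i'}{i}\le2\Big(\frac{3^{A+2}}4\Big)^2 .
$$
This proves the first bound in (A.1).

For the second, note that $t\le y/n$. It therefore suffices to show that $\int_0^\infty y(1+y/n)^{-n}L^2\,dy\le C(A+1)^2$. For $y\le\sqrt n$ we have $(1+y/n)^{-n}\le e^{1/2-y}$, which gives a contribution of this order. For $y>\sqrt n$ we have $|L(y)|\le2^{A+2}y^A$, and the contribution is at most
$$
4^{A+2}(1+n^{-1/2})^{-n/2}\int_0^\infty y^{2A+1}(1+y/n)^{-n/2}\,dy\le4^{A+2}e^{-\sqrt n/4}n^{2A+2}\le1 .
$$

*Means.* Replacing $Z$ by $U=F(Z)$, and composing $m$ and $g$ with the quantile function, does not increase their variations. So assume that $Z=U$ is uniform. Write $\Delta_tf(u)=f(u+t)-f(u)$. Grouping the points $u$ by their residue modulo $t$ gives $\int_0^{1-t}\|\Delta_tf\|^{1/s}du\le t\,[f]_s^{1/s}$. By Hölder's inequality,
$$
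\int_0^{1-t}\|\Delta_tm\|\,|\Delta_tg|\,du\le V_1V_2\,t^\gamma.\tag{A.2}
$$
Two given points at distance $t$ are $k$ places apart with probability $b_{k-1}(t)$. Hence, for bounded $\Phi$,
$$
\sum_k\frac{w_k}{2n}\,E\sum_{i=1}^{n-k}\Phi(U_{(i)},U_{(i+k)})=\frac12\int_0^1\kappa(t)\int_0^{1-t}\Phi(u,u+t)\,du\,dt .\tag{A.3}
$$
Given the $U_i$, the conditional mean of $\Delta X\,\Delta(g+\varepsilon)$ is $\Delta m\,\Delta g$. So (A.1)–(A.3) and Jensen's inequality give
$$
\|E(\hat T-\hat S\beta)\|\le\frac{V_1V_2}{2}\Big(\int t\kappa\Big)^\gamma\le CV_1V_2\{n(A+1)\}^{-\gamma}.
$$
The conditional mean of $\Delta X\Delta X^\top$ is $\Delta m\Delta m^\top$ plus the two conditional covariance matrices. Since $\kappa\ge0$, the first part contributes a nonnegative definite matrix to $E\hat S$. The second part contributes $\Sigma+O(\sum_kk|w_k|/n)$.

*Variances.* We use the Efron–Stein inequality in the form $\operatorname{Var}(T)\le\sum_iE(T-T_{-i})^2$, where $T_{-i}$ is any statistic not involving observation $i$ (Boucheron et al., 2013, Chapter 3). Deleting one observation removes at most $k+1$ terms from a lag-$k$ sum and creates at most $k$ new ones. Given the $U_i$, each term has bounded second moment by (b). Thus the entries of $D_k(X,X)$ and $D_k(X,g+\varepsilon)$ have variance at most $Ck^2/n$. By (A.1), the entries of $\hat S$ and of $\hat T-\hat S\beta$ have standard deviation at most $C9^A/\sqrt n$.

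If $9^A\ge\sqrt n$, then (2.3) is trivial, because the error is at most $2K$. Otherwise $E\hat S$ has all eigenvalues at least $3/(4K)$. Outside an event of probability at most $C9^A/\sqrt n$, the eigenvalues of $\hat S$ are then at least $1/(2K)$, so that $\|\hat\beta_A-\beta\|\le2K\|\hat T-\hat S\beta\|$. This proves (2.3). $\square$

### Lemmas for the lower bound

The first lemma is a multivariate inequality in the spirit of Bernstein's inequality for rational functions (Borwein and Erdélyi, 1996). For $\omega\in\mathbb R^j$ and nonempty $S\subset\{1,\dots,j\}$, write $\omega_S=\sum_{l\in S}\omega_l$.

**Lemma 1.** *For all $j\ge1$ and $\zeta>0$ there is a constant $B$, not depending on $N$, with the following property. Let $R$ be any linear combination of the functions*
$$
\prod_{l=1}^j\big(1-\mathrm i\,\omega_{\{\sigma(l),\dots,\sigma(j)\}}\big)^{-n_l},
$$
*where $\sigma$ is a permutation and $1\le n_l\le N$. Then $|R(\omega)|\le\zeta\sup_{\mathbb R^j}|R|$ whenever $\max_l|\omega_l|\ge BN$.*

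*Proof.* Let $M=\sup|R|$, let $\Lambda$ be a large constant, and take $B>\Lambda^{2^j}$. Among the $2^j$ intervals $(N\Lambda^a,N\Lambda^{a+1}]$, $0\le a<2^j$, one contains none of the numbers $|\omega_S|$. Call it $(\chi,\Lambda\chi]$. Say that $S$ is small if $|\omega_S|\le\chi$, and large otherwise. Some singleton is large.

Write $\omega=v+\omega'$, where $v$ is the orthogonal projection of $\omega$ onto the subspace $\{v:v_S=0\text{ for all small }S\}$. On the orthogonal complement, the maximum of the absolute sums over small sets is a norm. Only finitely many subspaces can occur, so $|\omega'_S|\le C_j\chi$ for all $S$, where $C_j$ depends only on $j$. Hence $|v_S|\ge(\Lambda-C_j)\chi$ for large $S$.

Consider the rational function $h(z)=R(\omega'+zv)$. It is bounded by $M$ on the real line. It vanishes at infinity, because $v\ne0$ implies that every permutation has a nonzero tail sum of $v$. Its possible poles are the points $z_S=-(\omega'_S+\mathrm i)/v_S$ with $S$ large, and each such $S$ contributes order at most $N$. With $\varrho=2(C_j+1)/(\Lambda-C_j)<1$,
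$$
|z_S|\le\varrho/2,\qquad|\operatorname{Im}z_S|\le\varrho/(2N).
$$
Multiply $h$ by $\{(z-z_S)/(z-\bar z_S)\}^N$ for each $z_S$ in the upper half-plane, and apply the maximum principle there. Do the same in the lower half-plane. On the circle $|z|=\varrho$ we have $|z-\bar z_S|/|z-z_S|\le1+2/N$, so $|h|\le M\exp(2^{j+1})$ on this circle.

The function $zh(z)$ is analytic on $|z|\ge\varrho$, including infinity. Therefore $|R(\omega)|=|h(1)|\le\varrho M\exp(2^{j+1})$. Now take $\Lambda$ large enough. $\square$

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of rate one.

**Lemma 2.** *Let $r\ge1$. Let $\theta_+,\theta_-:\mathbb R^2\to\mathbb R^J$ be smooth maps, each having $0$ in the interior of the convex hull of its range. There is a constant $C_0$ such that, for every $N\ge1$, there are finitely supported probability measures $\pi_+,\pi_-$ on*
$$
\mathcal X=\{x:[0,\infty)\to\mathbb R^2\text{ smooth}:\ \|x\|\le C_0,\ \|x'\|\le C_0N\}
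$$
*satisfying*
$$
E_{\pi_+}\prod_{l=1}^j\theta_{+,k_l}\{x(\Gamma_{i_l})\}=E_{\pi_-}\prod_{l=1}^j\theta_{-,k_l}\{x(\Gamma_{i_l})\}
$$
*for all $1\le j\le r$, $1\le i_1<\dots<i_j\le N$ and $k\in\{1,\dots,J\}^j$. Here $x$ is independent of the $\Gamma_i$.*

*Proof.* Constants in this proof depend only on $r$ and $\theta_\pm$. The value of $C_0$ is fixed in Step 4.

*Step 1: periodic profiles with a prescribed mean.* We construct smooth maps $\xi_\pm(y,\vartheta)\in\mathbb R^2$, which are $2\pi$-periodic in $y$ and defined for $\vartheta$ near $0\in\mathbb R^J$, such that
$$
\frac1{2\pi}\int_0^{2\pi}\theta_\pm\{\xi_\pm(y,\vartheta)\}\,dy=\vartheta.\tag{A.4}
$$
Drop the sign. Choose finitely many points whose images under $\theta$ have $0$ in the interior of their convex hull, and a smooth closed curve $\ell$ through these points. The means of $\theta\circ\ell$ under smooth positive densities on the circle form a convex set. Its closure contains a neighbourhood of $0$, and hence so does the set itself.

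Choose $J+1$ such densities whose means are the vertices of a simplex with $0$ in its interior. Mixing them with barycentric weights gives a smooth positive density $p(\cdot,\vartheta)$ under which the mean is $\vartheta$. Let $\xi(\cdot,\vartheta)$ be $\ell$ composed with the inverse of the map $y\mapsto2\pi\int_0^yp(\cdot,\vartheta)$. Then (A.4) holds.

*Step 2: separation.* Suppose that the measures $\pi_\pm$ do not exist. Then the two convex sets of attainable moment vectors are disjoint. So there is a functional
$$
\phi(f)=\sum_{j=1}^r\sum_{i,k}c(i,k)\,E\prod_{l=1}^jf_{k_l}(\Gamma_{i_l}),
$$
with real coefficients that are not all zero, such that
$$
\phi(\theta_+\circ x)\le\phi(\theta_-\circ\tilde x)\qquad\text{for all }x,\tilde x\in\mathcal X.\tag{A.5}
$$
Write $\phi(f)=\sum_j\phi_j(f,\dots,f)$, where $\phi_j$ is symmetric and $j$-linear, and extend $\phi_j$ to complex functions. With $\mathbf e_k$ denoting the coordinate vectors, put
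$$
R_k(\omega)=\phi_j(\mathbf e_{k_1}e^{\mathrm i\omega_1u},\dots,\mathbf e_{k_j}e^{\mathrm i\omega_ju}),\qquad M=\max_{j,k}\sup_\omega|R_k(\omega)|.
$$
The increments $\Gamma_{i_l}-\Gamma_{i_{l-1}}$, with $i_0=0$ and $\Gamma_0=0$, are independent gamma variables. Hence each $R_k$ has the form in Lemma 1, with $n_l=i_l-i_{l-1}$.

Moreover $M>0$. Indeed, $R_k$ is the Fourier transform of a function which, on $0=u_0<u_1<\dots<u_j$, equals
$$
\frac{e^{-u_j}}{j!}\sum_ic(i,k)\prod_l\frac{(u_l-u_{l-1})^{n_l-1}}{(n_l-1)!},
$$
and distinct $i$ give distinct monomials.

*Step 3: a slowly varying path on which $\phi$ is large.* Choose $j,k,\omega$ with $|R_k(\omega)|>M/2$. By Lemma 1, $\max_l|\omega_l|\le B_0N$ for a constant $B_0$. Consider the paths
$$
\vartheta_{a,\psi}(u)=a\sum_{l=1}^j\mathbf e_{k_l}\cos(\omega_lu+\psi_l),\qquad0\le a\le a_0 .
$$
Here $a_0$ is a constant such that the closed ball of radius $ra_0$ lies inside the domains of $\xi_\pm(y,\cdot)$.

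The function $a\mapsto\phi(\vartheta_{a,\psi})$ is a polynomial of degree at most $r$. Its coefficient of $a^j$, viewed as a function of $\psi$, has Fourier coefficient $j!\,2^{-j}R_k(\omega)$ at $e^{\mathrm i(\psi_1+\dots+\psi_j)}$. So for some $\psi$ the coefficient of $a^j$ has modulus at least $M/4$. All norms on polynomials of degree at most $r$ are equivalent. Hence, for some $a\le a_0$ and a constant $c_1>0$,
$$
|\phi(\vartheta_{a,\psi})|\ge c_1M,\qquad\text{while }\ \phi(\vartheta_{0,\psi})=0.\tag{A.6}
$$

*Step 4: realizing the path under either sign.* Let $\vartheta=\vartheta_{a,\psi}$ for any $a\in[0,a_0]$. Put $x(u)=\xi_\pm(\Omega u,\vartheta(u))$ and $f=\theta_\pm\circ x$, where $\Omega$ is chosen below. Then $f(u)=G(\Omega u,\omega_1u+\psi_1,\dots,\omega_ju+\psi_j)$, where
$$
G(y_0,\dots,y_j)=\theta_\pm\Big\{\xi_\pm\Big(y_0,\ a\sum_l\mathbf e_{k_l}\cos y_l\Big)\Big\}.
$$
The function $G$ is smooth on a torus, and its derivatives of each order are bounded by constants. Its Fourier coefficients therefore satisfy
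$$
\sum_{\alpha\in\mathbb Z^{j+1}}(1+|\alpha|_1)\|\hat G(\alpha)\|_1\le C_1
$$
for a constant $C_1\ge1$. This expands $f$ as an absolutely convergent sum of exponentials, with frequencies $\alpha_0\Omega+\sum_{l\ge1}\alpha_l\omega_l$. By (A.4), the terms with $\alpha_0=0$ sum to $\vartheta$.

Let $\zeta>0$, let $B_\zeta$ be the largest of the constants in Lemma 1 for orders up to $r$, and take $\Omega=(B_0/\zeta+B_\zeta)N$. In the expansion of $f-\vartheta$, the terms with $|\alpha|_1>1/\zeta$ have total coefficient mass at most $\zeta C_1$. All its other terms have frequency at least $B_\zeta N$ in modulus.

Now replace $f$ by $\vartheta$ in one argument at a time, in each of the forms $\phi_1,\dots,\phi_r$. On the first group of terms use $|R_k|\le M$, and on the second use Lemma 1. This gives
$$
|\phi(f)-\phi(\vartheta)|\le2r^2C_1^r\,\zeta M .
$$
Fix $\zeta$ so that the right side is at most $c_1M/3$. Then $x\in\mathcal X$ for a constant $C_0$ that depends on neither $N$ nor $\phi$.

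Of the two paths in (A.6), realize the one with the larger value of $\phi$ through $\theta_+$, and the other through $\theta_-$. This contradicts (A.5). $\square$

**Lemma 3.** *There are a number $\delta\ge c\,n^{-1/2}\lambda/\log^\gamma(e+\lambda)$ and priors $\Pi_\pm$ on $\mathcal P_U$, with $\beta=\pm\delta\mathbf e_1$, under which the laws $Q_\pm$ of the sorted list satisfy $\mathrm{TV}(Q_+,Q_-)\le1/2$. The same laws $Q_\pm$ arise from priors on the class in Corollary 2.*

*Proof.* We may take $d=1$, since further coordinates of $X$ can be independent standard normal variables with coefficient zero. For a small constant $c_0\le1$, put
$$
N=\lceil4\log_2(2+\lambda)\rceil,\qquad\eta_j=c_0V_j(nN)^{-s_j},\qquad\delta=\eta_1\eta_2,\qquad r=\lceil3/\tau\rceil .
$$
By (d), $\eta_j\le n^{-\tau}$ and $N\le C\log n$. Also $\delta=c_0^2\lambda n^{-1/2}N^{-\gamma}$, which has the required order.

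For a function $x=(x_1,x_2)$, consider the model in which $W=(X,Y)$ satisfies
$$
W\mid Z\sim N\big((\eta_1x_1(Z),\eta_2x_2(Z)),\,S_\pm\big),\qquad S_\pm=\begin{pmatrix}1&\pm\delta\\\pm\delta&1\end{pmatrix}.\tag{A.7}
$$
This is (1.1) with $\beta=\pm\delta$, $m=\eta_1x_1$ and $g=\eta_2(x_2\mp\eta_1^2x_1)$. Under both signs, $\varepsilon\sim N(0,1-\delta^2)$ is independent of $(X,Z)$.

*Step 1: matching Hermite moments.* For $k\in\mathbb N_0^2$, define polynomials $h_k^\pm$ by
$$
\exp(x^\top t\pm t_1t_2)=\sum_kh_k^\pm(x)\,t^k/k!.
$$
Let $\mathrm{He}_k$ be the Hermite polynomials, generated by $\exp(w^\top t-\|t\|^2/2)$. Under (A.7), $E\{\mathrm{He}_k(W)\mid Z\}=\eta^kh_k^\pm(x(Z))$.

Suppose that $x$ is centred normal with variances $2$ and covariance $\mp1$. Then $E\exp(x^\top t\pm t_1t_2)=\exp(\|t\|^2)$ for both signs. So $\bar h_k=Eh_k^\pm(x)$ does not depend on the sign. Put $\theta_\pm=(h_k^\pm-\bar h_k)_{1\le|k|\le r}$.

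Each $\theta_\pm$ has mean zero under a law with full support. Its coordinates are linearly independent, because $h_k^\pm$ has leading term $x^k$. No nonzero linear combination of them can therefore be nonnegative everywhere, so $0$ is interior to the convex hull of the range. Apply Lemma 2 and expand the products. We obtain $\pi_\pm$ such that
$$
E_{\pi_+}\prod_{i=1}^Nh^+_{k_i}\{x(\Gamma_i)\}=E_{\pi_-}\prod_{i=1}^Nh^-_{k_i}\{x(\Gamma_i)\}\qquad\text{whenever }\sum_i|k_i|\le r.\tag{A.8}
$$

Write $x^*=(x_1,-x_2)$. For $k=(k',k'')$ we have $h_k^\pm(-x)=(-1)^{|k|}h_k^\pm(x)$ and $h_k^\mp(x^*)=(-1)^{k''}h_k^\pm(x)$. Hence (A.8) is preserved when both priors are negated, and also when $(\pi_+,\pi_-)$ is replaced by $(\pi_-^*,\pi_+^*)$. By averaging, we may assume that $\pi_+$ is invariant under $x\mapsto-x$ and that $\pi_-=\pi_+^*$.

*Step 2: one segment.* Mark each arrival $\Gamma_i$ independently as a design point or a cut, with probability $1/2$ each. The segment before the first cut contains $\ell$ design points with probability $2^{-\ell-1}$. Given $\ell$, these points are $\Gamma_1,\dots,\Gamma_\ell$, with their unconditional law. Draw $x$ from $\pi_\pm$ and generate $W_1,\dots,W_\ell$ at these points by (A.7). Let $H_\ell$ be the Hellinger distance between the two laws of $(W_1,\dots,W_\ell)$.

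First let $\ell\le N$. Expand the two densities, relative to the standard normal law, in Hermite polynomials. By (A.8), the terms of degree at most $r$ agree. To bound the other terms, note that
$$
\sum_k4^{-|k|}h_k^\pm(x)^2/k!\le C\qquad\text{for }\|x\|\le C_0 .
$$
Indeed, the left side is the squared $L^2$ norm of the density ratio in (A.7) when $\eta_1=\eta_2=1/2$. It is finite and continuous in $x$, because the covariance matrix then has eigenvalues below $2$. It follows that
$$
\sum_k(4N)^{-|k|}h_k^\pm(x)^2/k!\le1+C/N .
$$
So for any fixed path and locations, the terms of degree above $r$ have squared $L^2$ norm at most
$$
(4Nn^{-2\tau})^{r+1}(1+C/N)^N\le n^{-5}.
$$
Averaging over paths and locations does not increase this norm. Hence $H_\ell^2\le2n^{-5/2}\le n^{-2}$.

Next we prove a cruder bound that holds for every $\ell$. Replacing $S_\pm$ by the identity matrix changes either law by at most $\ell\delta^2$ in squared Hellinger distance, by the Kullback–Leibler bound. By convexity and the symmetry of the priors, it remains to compare
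$$
P=\tfrac12\sum_\pm N\{\pm(\nu_1,\nu_2),I\}\qquad\text{and}\qquad P'=\tfrac12\sum_\pm N\{\pm(\nu_1,-\nu_2),I\},
$$
where $\nu_j\in\mathbb R^\ell$ and $\|\nu_j\|^2\le C_0^2\ell\eta_j^2$.

At a point $(y_1,y_2)\in\mathbb R^{2\ell}$, put $a_j=\nu_j^\top y_j$. The density ratios of $P$ and $P'$ to the standard normal law are $e^{-(\|\nu_1\|^2+\|\nu_2\|^2)/2}\cosh(a_1\pm a_2)$. Under $\bar P=(P+P')/2$, the variables $a_1$ and $a_2$ are independent, with second moments $\|\nu_j\|^2+\|\nu_j\|^4$. Thus
$$
H^2(P,P')\le\int\frac{(dP-dP')^2}{dP+dP'}=2E_{\bar P}(\tanh^2a_1\tanh^2a_2)\le C\ell^4\delta^2 .
$$
It follows that $H_\ell^2\le C\ell^4\delta^2$.

*Step 3: the whole sample.* Join $2n$ independent segments, each with its own path. Reveal the number of design points in each segment and the ordered observations at these points. The squared Hellinger distance between the two experiments is at most
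$$
2n\Big(n^{-2}+C\delta^2\sum_{\ell>N}2^{-\ell}\ell^4\Big)\le\frac2n+Cn\delta^22^{-N/2}\le\frac2n+Cc_0^4 .
$$
The last step uses $n\delta^2\le c_0^4\lambda^2$ and $2^{-N/2}\le(2+\lambda)^{-2}$.

Let $T$ be the total length of the segments. It has mean $4n$ and variance $8n$. The total number of design points has mean $2n$ and variance $4n$. By Chebyshev's inequality, outside an event of probability $12/n$ there are at least $n$ design points and $3n\le T\le5n$.

Given the cuts and the paths, the design points form a homogeneous Poisson process on $[0,T]$. A random subset of $n$ of them is therefore an i.i.d. uniform sample. Its sorted list can be produced from the revealed data by a rule that does not depend on the sign.

Let $\Pi_\pm$ be the law of the model (A.7) for the joined path rescaled to $[0,1]$, conditioned on $3n\le T\le5n$. Then
$$
\mathrm{TV}(Q_+,Q_-)\le(2/n+Cc_0^4)^{1/2}+24/n ,
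$$
which is at most $1/2$ when $c_0$ is small.

*Step 4: membership in the class.* Insert a gap of length $1/(2N)$ at each interior cut, and interpolate the path linearly across it. The gaps have total length at most $n$. After rescaling to $[0,1]$, the new path $\tilde x$ satisfies, for every $0<s\le1$,
$$
\|\tilde x(u)-\tilde x(v)\|\le\min(2C_0,\,24C_0nN|u-v|)\le24C_0(nN)^s|u-v|^s .
$$
If $c_0\le1/(48C_0)$, the corresponding functions $m$ and $g$ are Hölder with exponents $s_1,s_2$ and constants $V_1,V_2$.

Taking $Z$ uniform on the complement of the gaps gives a member of the class in Corollary 2, with the same law of the sorted list. Closing the gaps does not increase the variations, so (d) holds under $\Pi_\pm$. Conditions (a)–(c) are immediate. $\square$

**Lemma 4.** *Let $\delta$ be as in Lemma 3. For every test of $\beta_1=\delta$ against $\beta_1=-\delta$ based on the full data, the two worst-case error probabilities over $\mathcal P$ have sum at least $1/2$.*

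*Proof.* By sufficiency, write the test as $\varphi(z,w)\in[0,1]$, where $z$ is the vector of order statistics and $w$ is the sorted list. For $b\ge1$, let $\mathcal I_b=(1-1/b,\,1-1/(b+1))$. For a set $B=\{b_1<\dots<b_n\}$ of positive integers, let $\varphi_B(w)$ be the average of $\varphi(z,w)$ over independent uniform $z_i\in\mathcal I_{b_i}$.

Let $\mathcal G$ be the family of conditional laws of $w$ given the design in (A.7), over both signs and all means in $[-1,1]$. This family is totally bounded in total variation. Fix $\zeta>0$ and a finite $\zeta$-net of $\mathcal G$. Colour each $B$ by the integrals of $\varphi_B$ against the members of the net, rounded down to multiples of $\zeta$. There are finitely many colours.

By Ramsey's theorem, there is an infinite set $\{b_1<b_2<\cdots\}$ all of whose $n$-element subsets have the same colour. Fix one such subset $B_0$. For every other such subset $B$ and every $P\in\mathcal G$,
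$$
\Big|\int(\varphi_B-\varphi_{B_0})\,dP\Big|\le3\zeta.\tag{A.9}
$$

For a large integer $\Lambda$, let $Z$ have the equal mixture of the uniform laws on $\mathcal I_{b_1},\dots,\mathcal I_{b_\Lambda}$. Given a path $x$ on $[0,1]$ drawn from $\Pi_\pm$, use in (A.7) a step function equal to $x\{(l-\frac12)/\Lambda\}$ on $\mathcal I_{b_l}$, with no other values or jumps. This does not increase the variations of $m$ and $g$, so the resulting distribution belongs to $\mathcal P$.

With probability at least $1-n^2/\Lambda$, the design points fall in distinct intervals. Given these intervals, the points are independent and uniform within them, and they are independent of $w$. By (A.9),
$$
|E\varphi(z,w)-E\varphi_{B_0}(w)|\le3\zeta+n^2/\Lambda .
$$
The paths are piecewise continuous. Hence, as $\Lambda\to\infty$, the prior-averaged law of $w$ converges to $Q_\pm$ in total variation. The sum of the worst-case errors of $\varphi$ is therefore at least $1-\mathrm{TV}(Q_+,Q_-)-6\zeta$. Let $\zeta\to0$. $\square$

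### Proof of Theorems 3 and 4 and of the corollaries

Take $A=\lfloor\frac12\log_9(1+\lambda)\rfloor$. Then $A\le\log n$, $A+1\ge c\log(e+\lambda)$, and $9^A\le\sqrt{1+\lambda}\le C\sqrt n\,\rho_n$. Theorem 2 gives the upper bound $C\rho_n$ over $\mathcal P$. Markov's inequality then gives the last statement of Theorem 4.

For the lower bounds, consider also the submodel with $m=g=0$, uniform $Z$, standard normal $X$ and $\varepsilon$, and $\beta=\pm(4\sqrt n)^{-1}\mathbf e_1$. The two laws of the full data have Kullback–Leibler divergence $1/8$, so their total variation distance is below $1/2$. Let $\delta_n$ be the larger of $(4\sqrt n)^{-1}$ and the number $\delta$ in Lemma 3. Then $\delta_n\ge c\rho_n$.

Part 1 of Theorem 4 follows from this submodel or from Lemma 4, according to which of the two numbers is larger. For order-based tests, use Lemma 3 in place of Lemma 4. This covers both $\mathcal P_U$ and the class in Corollary 2.

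The sign of the first coordinate of any estimator defines a test. By part 1, the worst-case probability of an estimation error of at least $\delta_n$ is at least $1/4$. The worst-case risk is therefore at least $\delta_n/4$. This proves Theorem 3 and Corollary 2, and Corollary 1 follows by evaluating $\rho_n$.

Finally, given a confidence interval, decide $\beta_1=\delta_n$ exactly when the interval contains $\delta_n$. Under $\beta_1=\delta_n$ the error probability is at most $\alpha$. Under $\beta_1=-\delta_n$ it is at most $\alpha$ plus the probability that the length is at least $2\delta_n$. By part 1, the supremum of the latter probability is at least $1/2-2\alpha$. This proves part 2 of Theorem 4. $\square$
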